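\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\by}{\mathbf y}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Sharp Minimax Bounds for Linear Independence Testing\\ with Arbitrary Marginal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ samples of a Gaussian pair $(X,Y)\in\R^p\times\R^q$, how large must $\|\Sigma_{XY}\|_F^2$ be for a test to detect that $X$ and $Y$ are correlated? Ramdas, Isenberg, Singh and Wasserman proved a lower bound of order $\sqrt{pq}/n$ when $p+q=O(n)$, using identity marginal covariances. We answer the question for all $n,p,q$ and every given pair of marginal covariances. If their eigenvalues are $\lambda_i$ and $\mu_j$, the answer is, up to constants, the maximum of $\sum\lambda_i\mu_jw_{ij}$ over doubly substochastic matrices $w$ with $\|w\|_F\le 1/n$. We also find the exact asymptotic constant when no single pair of eigenvalues dominates. For $p,q=O(n^2)$ the rate is $\|\Sigma_X\|_F\|\Sigma_Y\|_F/n$, and it is attained without knowing the marginals. In higher dimensions, every test based on the Frobenius norm of the sample cross-covariance can be suboptimal by an unbounded factor.
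\end{abstract}

\section{Introduction}

One of the first questions asked about two sets of measurements is whether they are correlated at all. For Gaussian data this is the same as asking whether they are dependent, and the task reads:
\begin{quote}
From $n$ independent copies of a centered Gaussian vector $(X,Y)\in\R^p\times\R^q$, decide whether the cross-covariance $\Sigma_{XY}$ is zero.
\end{quote}
Ramdas, Isenberg, Singh and Wasserman \cite{RISW}, adapting an argument of Cai and Ma \cite{CM}, showed that no test succeeds when $\|\Sigma_{XY}\|_F^2$ is a small multiple of $\sqrt{pq}/n$. Their theorem assumes $(p+q)/n\le\kappa$, its constant depends on $\kappa$, and its hard instances have identity marginal covariances. They asked for matching upper bounds in general settings, and suggested that a statistic like $\|\hat\Sigma_{XY}\|_F^2$ would provide them.

The closest later work that we know is by Han and Shen \cite{HS}. For covariances with spectrum in a fixed compact subset of $(0,\infty)$, and $n,p,q\to\infty$, they showed that the power of the distance correlation test is governed by $n\|\Sigma_{XY}\|_F^2/(\sqrt2\|\Sigma_X\|_F\|\Sigma_Y\|_F)$, and that the resulting rate is minimax. Related problems have been studied too. There are nonasymptotic bounds for regression, where $q=1$ \cite{VV}, and for testing a mean under an arbitrary covariance \cite{BF}. For testing that a covariance is the identity, sharp constants are known against ellipsoids \cite{BZ} and against an isotropic mixture \cite{HPT}.

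Measured variables are often far from isotropic or well conditioned, so one would like to know the difficulty of the problem for the marginals at hand. Our main result determines it.
\begin{quote}
For all $n,p,q$ and all marginal covariances, with eigenvalues $\lambda_i$ and $\mu_j$, the smallest uniformly detectable value of $\|\Sigma_{XY}\|_F^2$ is of order
\[
\max\Big\{\sum_{i,j}\lambda_i\mu_jw_{ij}:\ w_{ij}\ge0,\ \sum_iw_{ij}\le1,\ \sum_jw_{ij}\le1,\ \|w\|_F\le\frac1n\Big\}.
\]
\end{quote}
This strengthens the theorem of \cite{RISW} in three ways.
\begin{itemize}
\item It holds for each pair of marginals and each $n\ge2$, with no condition on the dimensions or the condition numbers.
\item It comes with a matching test. The upper and lower bounds agree up to a factor $1+o(1)$ when no single pair of eigenvalues dominates.
\item It reveals a change of behavior at dimension $n^2$. Up to that point the Frobenius statistic is optimal, as anticipated in \cite{RISW}. Past it, the rate can be much smaller than $\|\Sigma_X\|_F\|\Sigma_Y\|_F/n$, and a different statistic is needed.
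\end{itemize}
The main new tool is a prior on cross-correlation matrices. Its entries have nearly any prescribed variances, it respects positive definiteness without truncation, and its chi-square divergence is controlled by a product over one-response regression problems.

\paragraph{Paper Outline.} Section \ref{sec:def} defines the minimax separation. Section \ref{sec:thm} contains the main theorem and its proof. Section \ref{sec:tight} examines when the bound remains attainable with unknown marginals, and Section \ref{sec:conc} lists what is left open.

\paragraph{Notation.} For matrices, $\ip AB=\sum A_{ij}B_{ij}$, the entrywise product is $A\circ B$, the largest entry is $A_{\max}$, and $A\le B$ is meant entrywise. The matrix $A1_J$ agrees with $A$ on the index set $J$ and is zero elsewhere. For $b\ge0$ we use the seminorm $|A|_b=\ip b{A\circ A}^{1/2}$. The standard normal distribution function is $\Phi$, and $z_a=\Phi^{-1}(1-a)$. We write $\Rightarrow$ for convergence in law, $\sim$ when a ratio tends to one, and $\asymp$ when a ratio is bounded above and below by positive constants.

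\section{Problem Definition}\label{sec:def}

We observe $n\ge2$ independent draws $(X_a,Y_a)$ from $\N_{p+q}(0,\Sigma)$, where
\[
\Sigma=\begin{bmatrix}\Sigma_X&\Sigma_{XY}\\ \Sigma_{XY}^T&\Sigma_Y\end{bmatrix}.
\]
The blocks $\Sigma_X$ and $\Sigma_Y$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and $\mu_1\ge\dots\ge\mu_q>0$. Holding these two blocks fixed, we test
\[
H_0:\Sigma_{XY}=0\quad\text{vs.}\quad H_1(\rho):\|\Sigma_{XY}\|_F^2>\rho .
\]
Fix $0<\alpha<\beta<1$. The \emph{minimax separation} $\rho^*$ is the infimum of those $\rho\ge0$ for which some test $\eta$ has level at most $\alpha$ and has power at least $\beta$ at every $\Sigma$ in $H_1(\rho)$. The power requirement is void if $H_1(\rho)$ is empty.

\begin{remark}
The test may depend on $\Sigma_X$ and $\Sigma_Y$. A lower bound on $\rho^*$ therefore also applies when the marginals are unknown, and to every larger, non-Gaussian model. We use the one-sided alternative mentioned in Remark 1 of \cite{RISW}. The theorem there is phrased with $\|\Sigma_{XY}\|_F$ equal to the radius.
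\end{remark}

Rotate $X$ and $Y$ to their principal axes and scale each coordinate to unit variance. This gives standard Gaussian vectors $x,y$ with cross-covariance $R=\E xy^T$, and the possible values of $R$ are exactly the matrices with $\|R\|_{\op}\le1$. Let $P_R$ and $\E_R$ denote the law of the standardized sample and its expectation. With $c_{ij}=\lambda_i\mu_j$,
\[
\|\Sigma_{XY}\|_F^2=|R|_c^2=\ip c{R\circ R}.
\]

A nonnegative matrix is \emph{doubly substochastic} if its row and column sums are at most one. Such a matrix has operator norm at most one, by Schur's test. Let $\cD$ be the set of $p\times q$ doubly substochastic matrices. Since the rows and columns of $R$ have length at most one, $R\circ R\in\cD$. Define
\[
\cW(s)=\{w\in\cD:\|w\|_F\le s\},\qquad \Psi(s)=\max_{w\in\cW(s)}\ip cw .
\]
The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. Hence
\begin{equation}\label{eq:scale}
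\min(1,t)\,\Psi(s)\le\Psi(ts)\le\max(1,t)\,\Psi(s)\qquad(t>0).
\end{equation}

\section{Main Theorem}\label{sec:thm}

Put $\delta=\sqrt2\,(z_\alpha-z_\beta)>0$, so that $\Phi(\delta/\sqrt2-z_\alpha)=\beta$.

\begin{theorem}\label{thm:main}
\textup{(a)} For all $n\ge2$, all $p,q\ge1$ and all $\Sigma_X,\Sigma_Y$,
\[
\frac{\beta-\alpha}{800}\,\Psi(1/n)\ \le\ \rho^*\ \le\ \max\Big\{\frac8{\sqrt\alpha},\frac{64}{1-\beta}\Big\}\,\Psi(1/n).
\]
\textup{(b)} Let $n\to\infty$, and let $p,q,\Sigma_X,\Sigma_Y$ depend on $n$ in any way such that
\[
\gamma_n:=\frac{\lambda_1\mu_1}{n\Psi(1/n)}\to0 .
\]
Then $\rho^*\sim\Psi(\delta/n)$.
\end{theorem}

Two evaluations of $\Psi$ help in reading the theorem. First, if $\max(p,q)\le s^{-2}$, every nonnegative $w$ with $\|w\|_F\le s$ lies in $\cD$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:small}
\Psi(s)=s\,\|\Sigma_X\|_F\|\Sigma_Y\|_F\qquad\text{when }\max(p,q)\le s^{-2}.
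\end{equation}
For $p,q=O(n^2)$, the condition $\gamma_n\to0$ thus says that $\lambda_1\mu_1=o(\|\Sigma_X\|_F\|\Sigma_Y\|_F)$.

Second, for identity marginals a constant matrix $w$ is optimal, and $\Psi(s)=\min\{s\sqrt{pq},p,q\}$. So whenever $n\to\infty$ and $p+q\to\infty$, at any relative speed,
\[
\rho^*\sim\min\{\delta\sqrt{pq}/n,\ p,\ q\}.
\]
In the regime of \cite{RISW}, where the radius is written $b\sqrt[4]{pq}/\sqrt{2n}$, the critical constant for identity marginals is therefore $b=\sqrt{2\delta}$, whatever the value of $\kappa$.

\begin{remark}
The proof does not use the product form of $c$. The theorem holds for separation in $|R|_c^2$ with any nonzero $c\ge0$, with $c_{\max}$ in place of $\lambda_1\mu_1$. The choice $c_{ij}\equiv1$ covers the correlation matrix $\Sigma_X^{-1/2}\Sigma_{XY}\Sigma_Y^{-1/2}$ of Remark 2 in \cite{RISW}, for known marginals.
\end{remark}

Choosing both a random-sign prior and a weighted quadratic statistic from one extremal problem is the method of Ingster and Suslina \cite{IS}, used for covariances in \cite{BZ}. The obstacle here is that a matrix with independent signs need not satisfy $\|R\|_{\op}\le1$. We place the signs on partial covariances instead, using the classical Schur parametrization of contractions \cite{Con}, and we process the coordinates in the smallest-last order of \cite{MB}. Two further devices in part (b) are borrowed. The auxiliary test is a power enhancement in the sense of \cite{FLY}, and the passage from a second moment to exact power is the argument behind small subgraph conditioning \cite{Jan95}.

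\begin{proof}
We first define the prior and the statistic and record their properties. These are verified in Propositions \ref{prop:chi}--\ref{prop:stat} after the proof.

\medskip\noindent\emph{The prior.}
Let $0<s\le1/2$ and $0<\theta<1$, and let $w\in\cW(s)$ have row and column sums at most $\theta$. Regard $w$ as the edge weights of a bipartite graph whose vertices are the $p$ rows and the $q$ columns.

Every nonempty set of vertices contains one whose edges within the set have total weight at most $s$. Indeed, if the set has $k$ rows and $l\le k$ columns, its edges weigh at most $s\sqrt{kl}\le sk$ in all, so some row qualifies. The case $l>k$ is symmetric. Put such a vertex last, remove it, and repeat. We get an ordering $v_1,\dots,v_N$, with $N=p+q$, in which
\begin{equation}\label{eq:order}
\text{the edges from any vertex to earlier vertices have total weight at most }s.
\end{equation}

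Let $G_{ij}=\pm\sqrt{w_{ij}}$ with independent uniform signs. If $v_k$ is column $j$, let $g_k\in\R^p$ be that column of $G$, with the entries in rows earlier than $v_k$ set to zero. If $v_k$ is row $i$, define $g_k\in\R^q$ from that row in the same way. Each entry of $G$ is assigned to exactly one $g_k$, so the $g_k$ are independent. Also $\|g_k\|^2\le\theta$. Put $B_k=(I-g_kg_k^T)^{1/2}$ and $R_{N+1}=0$, and define
\begin{equation}\label{eq:rec}
R_k=\begin{cases}g_ke_j^T+B_kR_{k+1}&\text{if $v_k$ is column $j$},\\ e_ig_k^T+R_{k+1}B_k&\text{if $v_k$ is row $i$},\end{cases}
\end{equation}
where $e_i,e_j$ are coordinate vectors. By induction, $R_k$ vanishes in the rows and columns $v_1,\dots,v_{k-1}$. In a column step it follows that
\[
I-R_kR_k^T=B_k(I-R_{k+1}R_{k+1}^T)B_k,
\]
and a row step is the transpose. Hence $\|R_k\|_{\op}<1$ for every $k$.

Our prior is the law of $R=R_1$. Let $P_\pi=\E P_R$ be the mixture and $L=dP_\pi/dP_0$. With $K=1/(1-\theta)$, Proposition \ref{prop:chi} shows that
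\begin{equation}\label{eq:chi}
\E_0L^2\le\exp\Big\{\frac{n(n+K)\|w\|_F^2}{2(1-nK\|w\|_F^2)}\Big\}\qquad\text{if }nK\|w\|_F^2<1.
\end{equation}
Proposition \ref{prop:close} shows that $R$ stays close to $G$:
\begin{equation}\label{eq:close}
\E|R-G|_b^2\le10s\max_{w'\in\cW(s)}\ip b{w'}\qquad\text{for every }b\ge0 .
\end{equation}

\medskip\noindent\emph{The statistic.}
For a matrix $h\ge0$ with $\|h\|_F\le1$, let
\[
T_h=\frac1{n-1}\sum_{a\ne a'}\sum_{i,j}h_{ij}\,x_{ai}y_{aj}\,x_{a'i}y_{a'j},\qquad M_h=\E_RT_h=n|R|_h^2 .
\]
Let $\bar h_{ij}=\|h_{i\cdot}\|\,\|h_{\cdot j}\|$ be the product of the lengths of row $i$ and column $j$. Then $\bar h\ge h\circ h$ and $\|\bar h\|_F\le1$. Proposition \ref{prop:stat} gives the tail bounds
\begin{equation}\label{eq:tail}
P_0(T_h>t)\le16/t^2\quad(t>0),\qquad P_R(T_h\le M_h/2)\le64/M_h\quad(M_h\ge2).
\end{equation}
It also gives, along any sequence of pairs $(h,R)$ with $n\to\infty$,
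\begin{equation}\label{eq:clt}
T_h-M_h\Rightarrow\N(0,2\sigma^2)\quad\text{if }\|h\|_F\to\sigma,\ \ h_{\max}\to0,\ \ M_h=O(1),\ \ |R|_{\bar h}\to0 .
\end{equation}

The weights will come from a maximizer $w^*$ in the definition of $\Psi(s)$, for some $s>0$. We claim that
\begin{equation}\label{eq:sep}
m\in\cD\ \text{ and }\ \ip cm>\Psi(s)\quad\text{imply}\quad\ip{w^*}m\ge s^2 .
\end{equation}
For $0<t\le1$, the matrix $w^*+t(m-w^*)$ is in $\cD$ and has objective larger than $\Psi(s)$. Its Frobenius norm therefore exceeds $s$. Letting $t\downarrow0$ gives $\|w^*\|_F=s$ and $\ip{w^*}{m-w^*}\ge0$, which proves \eqref{eq:sep}.

\medskip\noindent\emph{Part (a), lower bound.}
Let $d=\beta-\alpha$ and $s=d/(100n)$. Use the prior with $w=w^*/2$ and $\theta=1/2$, so that $|G|_c^2=\Psi(s)/2$. If $|R|_c^2\le\Psi(s)/8$, then $|R-G|_c^2\ge\Psi(s)/8$. By \eqref{eq:close} and Markov's inequality, this has probability at most $80s\le0.4d$. A test with power at least $\beta$ on $H_1(\Psi(s)/8)$ must therefore have $\E_\pi\eta\ge\beta-0.4d$.

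On the other hand, \eqref{eq:chi} gives $\E_0L^2\le e^{n^2s^2/2}\le1+n^2s^2$. So every level $\alpha$ test has
\[
\E_\pi\eta\le\alpha+(\E_0L^2-1)^{1/2}\le\alpha+d/100<\beta-0.4d .
\]
Thus $\rho^*\ge\Psi(s)/8$, which is at least $d\,\Psi(1/n)/800$ by \eqref{eq:scale}.

\medskip\noindent\emph{Part (a), upper bound.}
Let $C=\max\{8/\sqrt\alpha,64/(1-\beta)\}$, $s=C/n$ and $h=w^*/s$. Reject when $T_h>4/\sqrt\alpha$. On $H_1(\Psi(s))$, applying \eqref{eq:sep} to $m=R\circ R$ gives $M_h\ge ns=C$. By \eqref{eq:tail}, the level is at most $\alpha$ and the power is at least $\beta$. Hence $\rho^*\le\Psi(C/n)\le C\Psi(1/n)$.

\medskip\noindent\emph{Part (b), upper bound.}
To prove (b) it suffices to prove each bound along a further subsequence of any given subsequence. We may therefore assume that bounded sequences converge. Put $\tau=\max(\gamma_n,1/n)^{1/4}$, which tends to zero.

Fix $\epsilon>0$ and let $s=(\delta+2\epsilon)/n$. Define
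\[
f=w^*/s,\qquad J=\{(i,j):f_{ij}>\tau\},\qquad h=f1_{J^c},
\]
and assume $\|h\|_F\to\sigma\in[0,1]$. Reject when
\[
T_h>\sqrt2\,\sigma z_\alpha+\epsilon\qquad\text{or}\qquad T_{\bar f}>1/\tau .
\]
By \eqref{eq:tail} and \eqref{eq:clt}, the limiting level is strictly less than $\alpha$.

Take any sequence of alternatives with $|R|_c^2>(1+\epsilon)\Psi(s)$. Along a subsequence with $M_{\bar f}\ge2/\tau$, the second statistic rejects with probability tending to one, by \eqref{eq:tail}. Suppose instead that $M_{\bar f}<2/\tau$. Then $|R|_{\bar h}^2\le|R|_{\bar f}^2\le2/(n\tau)\to0$. Since $\bar f_{ij}\ge\tau^2$ on $J$, we also have
\[
\sum_Jc_{ij}R_{ij}^2\le\frac{2\lambda_1\mu_1}{n\tau^3}\le2\tau\,\Psi(1/n)=o(\Psi(s)).
\]
For large $n$ we can thus apply \eqref{eq:sep} to $m=(R\circ R)1_{J^c}$, and we get $M_h\ge\delta+2\epsilon$. If $M_h\to\infty$, the power tends to one by \eqref{eq:tail}. If $M_h$ is bounded, then \eqref{eq:clt} and $\sigma\le1$ show that the limiting power is at least $\Phi((\delta+\epsilon)/\sqrt2-z_\alpha)>\beta$.

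The sequence of alternatives was arbitrary, so for large $n$
\[
\rho^*\le(1+\epsilon)\Psi(s)\le(1+\epsilon)(1+2\epsilon/\delta)\,\Psi(\delta/n).
\]
Now let $\epsilon\downarrow0$.

\medskip\noindent\emph{Part (b), lower bound.}
Let $s=\delta/n$ and $J=\{(i,j):w^*_{ij}>\tau s\}$. Then $\sum_Jw^*_{ij}\le s/\tau$, and so
\[
\sum_Jc_{ij}w^*_{ij}\le\delta\gamma_n\Psi(1/n)/\tau=o(\Psi(s)).
\]
Fix $\theta\in(0,1)$ and use the prior with $w=\theta w^*1_{J^c}$. We have $|G|_c^2\sim\theta\Psi(s)$, and \eqref{eq:close} gives
\begin{equation}\label{eq:signal}
|R|_c^2/\Psi(s)\to\theta\quad\text{in probability}.
\end{equation}
Assume $n\|w\|_F\to\sqrt2\,r$, where $0\le r\le\theta\delta/\sqrt2$. By \eqref{eq:chi}, $\limsup\E_0L^2\le e^{r^2}$. We claim that every sequence of level $\alpha$ tests satisfies
\begin{equation}\label{eq:power}
\limsup\E_\pi\eta\le\Phi(r-z_\alpha)<\beta .
\end{equation}

If $r=0$, then $\E_0(L-1)^2\to0$ and the claim is clear. If $r>0$, let $h=w/\|w\|_F$. Then $h_{\max}\to0$, $n|G|_h^2\to\sqrt2\,r$ and $|G|_{\bar h}^2\le s$. By \eqref{eq:close}, both $\E|R-G|_h^2$ and $\E|R-G|_{\bar h}^2$ are at most $10s^2$. Hence $M_h\to\sqrt2\,r$ and $|R|_{\bar h}\to0$, uniformly over a set of $R$ whose prior probability tends to one. By \eqref{eq:clt}, the statistic $Z=T_h/\sqrt2$ converges in law to $\N(r,1)$ under $P_\pi$, and to $\N(0,1)$ under $P_0$.

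Let $\zeta$ be standard normal, $F(z)=e^{rz-r^2/2}$, and $F_t=\min(F,t)$ for $t>0$. The function $F_t$ is bounded and continuous, and $\E F(\zeta)^2=e^{r^2}$. Therefore
\begin{align*}
\limsup\E_0(L-F_t(Z))^2&=\limsup\big\{\E_0L^2-2\E_\pi F_t(Z)+\E_0F_t(Z)^2\big\}\\
&\le\E(F(\zeta)-F_t(\zeta))^2,
\end{align*}
and the right side vanishes as $t\to\infty$. With $k=F(z_\alpha)$, a level $\alpha$ test has $\E_\pi\eta\le k\alpha+\E_0(L-k)_+$. Approximate $L$ by $F_t(Z)$, and let $n\to\infty$ and then $t\to\infty$. This gives
\[
\limsup\E_\pi\eta\le k\alpha+\E(F(\zeta)-k)_+=\Phi(r-z_\alpha),
\]
which is \eqref{eq:power}. Together, \eqref{eq:signal} and \eqref{eq:power} show that $\rho^*\ge\theta^2\Psi(\delta/n)$ for large $n$. Let $\theta\uparrow1$.

The theorem now rests on the three propositions below.
\end{proof}

\begin{proposition}\label{prop:chi}
Let $\tilde g_k$ be an independent copy of $g_k$. The prior \eqref{eq:rec} satisfies
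\[
\E_0L^2\le\prod_{k=1}^N\E\big(1-\ip{g_k}{\tilde g_k}\big)^{-n},
\]
and consequently \eqref{eq:chi} holds.
\end{proposition}

\begin{proof}
Let $L_k$ be the density of $\E P_{R_k}$ with respect to $P_0$, so that $L_1=L$ and $L_{N+1}=1$. By symmetry it is enough to study a step in which $v_k$ is column $j$. Write $g=g_k$ and $B=B_k$. Let $\bX\in\R^{n\times p}$ and $\bY\in\R^{n\times q}$ be the standardized data matrices. Let $\by$ be column $j$ of $\bY$, and let $\bY'$ consist of the other columns.

Column $j$ of $R_{k+1}$ is zero, so $L_{k+1}$ depends only on $(\bX,\bY')$. Comparing covariances shows that the invertible map
\[
(\bX,\bY)\mapsto(\bX B+\by g^T,\bY)
\]
sends $P_{R_{k+1}}$ to $P_{R_k}$, and sends $P_0$ to $P_{ge_j^T}$. Let $\varphi_t$ be the density of $\N_n(0,tI)$, and put
\[
\ell_g(\bX,\by)=\frac{dP_{ge_j^T}}{dP_0}=\frac{\varphi_{1-\|g\|^2}(\by-\bX g)}{\varphi_1(\by)},\qquad \bX_g=(\bX-\by g^T)B^{-1}.
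\]
Since $g$ is independent of $R_{k+1}$, we obtain
\begin{equation}\label{eq:Lk}
L_k=\E_g\big[\ell_g(\bX,\by)\,L_{k+1}(\bX_g,\bY')\big].
\end{equation}

Fix two values $g,\tilde g$ and a function $\psi\ge0$. The same change of variables gives
\begin{align}
\E_0\big[\ell_g\,\ell_{\tilde g}\,\psi(\bX_g,\bY')\big]
&=\E_0\big[\ell_{\tilde g}(\bX B+\by g^T,\by)\,\psi(\bX,\bY')\big]\nonumber\\
&=\E_0\Big[\psi(\bX,\bY')\int_{\R^n}\varphi_{1-\|\tilde g\|^2}\big((1-\ip g{\tilde g})\by-\bX B\tilde g\big)\,d\by\Big]\nonumber\\
&=(1-\ip g{\tilde g})^{-n}\,\E_0\psi(\bX,\bY').\label{eq:key}
\end{align}
Square \eqref{eq:Lk} using the independent copy $\tilde g$, and bound the product $L_{k+1}(\bX_g,\bY')L_{k+1}(\bX_{\tilde g},\bY')$ by the average of the two squares. Applying \eqref{eq:key} with $\psi=L_{k+1}^2$ to each square yields
\[
\E_0L_k^2\le\E(1-\ip g{\tilde g})^{-n}\cdot\E_0L_{k+1}^2 .
\]
This proves the product bound.

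The variable $S=\ip{g_k}{\tilde g_k}$ is a weighted sum of independent signs, with $|S|\le\theta$ and variance $\sigma_k^2=\|g_k\circ g_k\|^2$. Thus $\E e^{tS}\le e^{t^2\sigma_k^2/2}$ for all real $t$, and $-\log(1-S)\le S+KS^2/2$. With an independent standard normal $\zeta$,
\begin{align*}
\E(1-S)^{-n}&\le\E e^{(n+\sqrt{nK}\zeta)S}\le\E e^{\sigma_k^2(n+\sqrt{nK}\zeta)^2/2}\\
&=(1-nK\sigma_k^2)^{-1/2}\exp\Big\{\frac{n^2\sigma_k^2}{2(1-nK\sigma_k^2)}\Big\}
\le\exp\Big\{\frac{n(n+K)\sigma_k^2}{2(1-nK\sigma_k^2)}\Big\}.
\end{align*}
The last step uses $-\log(1-t)\le t/(1-t)$. Since $\sum_k\sigma_k^2=\|w\|_F^2$, multiplying over $k$ gives \eqref{eq:chi}.
\end{proof}

\begin{proposition}\label{prop:close}
The matrix $\E[(R-G)\circ(R-G)]$ is bounded entrywise by $10s$ times an element of $\cW(s)$. In particular, \eqref{eq:close} holds.
\end{proposition}

\begin{proof}
The vector $u_k=g_k\circ g_k$ is not random. Neither is the number $\nu_k=(1+\sqrt{1-\|g_k\|^2})^{-1}\le1$, and $B_k=I-\nu_kg_kg_k^T$. Property \eqref{eq:order} says that
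\begin{equation}\label{eq:back}
\sum_{\text{column steps}}u_k\le s\mathbf 1,\qquad\sum_{\text{row steps}}u_k\le s\mathbf 1 .
\end{equation}

We begin with $\E[R\circ G]$. Unrolling \eqref{eq:rec} gives $R=\sum_kU_kE_kV_k$. Here $E_k$ is $g_ke_j^T$ or $e_ig_k^T$, the matrix $U_k$ is a product of the $B_l$ over column steps $l<k$, and $V_k$ is a product of the $B_l$ over row steps $l<k$. Suppose that $G_{ij}$ is assigned to $g_k$. Replacing $g_k$ by $-g_k$ changes only the $k$th term of the sum, so all other terms are uncorrelated with $G_{ij}$. The factors in the $k$th term are independent, and $\E B_l=I-\nu_l\operatorname{diag}(u_l)$. By \eqref{eq:back},
\begin{equation}\label{eq:first}
\E[R_{ij}G_{ij}]=w_{ij}\prod_{\substack{l<k\\ \text{column}}}(1-\nu_lu_l(i))\prod_{\substack{l<k\\ \text{row}}}(1-\nu_lu_l(j))\ \ge\ (1-2s)\,w_{ij}.
\end{equation}

Next let $m_k=\E[R_k\circ R_k]$, and consider a column step. The matrix $B=B_k$ is independent of $R_{k+1}$. It satisfies $B_{ii}^2\le1$, and $B_{ii'}^2\le u_k(i)u_k(i')$ for $i'\ne i$. Moreover $\E[B_{ii'}B_{ii''}]=0$ for $i'\ne i''$. The two terms of \eqref{eq:rec} occupy different columns, so
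\[
m_k\le u_ke_j^T+(I+u_ku_k^T)\,m_{k+1}.
\]
In a row step, likewise, $m_k\le e_iu_k^T+m_{k+1}(I+u_ku_k^T)$. The additive terms in these recursions sum to $w$, and each factor $I+u_ku_k^T$ is at least $I$ entrywise. Induction therefore gives
\begin{equation}\label{eq:second}
m_1\le AwA',
\end{equation}
where $A$ is a product of the factors $I+u_ku_k^T$ over all column steps, and $A'$ is such a product over all row steps.

Apply the factors of $A$ to the vector $\mathbf 1$ one at a time. The vector increases at each step. Since $\|u_k\|_1\le1$, step $k$ adds at most $\|A\mathbf 1\|_\infty u_k$. By \eqref{eq:back}, $\|A\mathbf 1\|_\infty\le1+s\|A\mathbf 1\|_\infty$, so the row sums of $A$ are at most $1/(1-s)$. The order of the factors played no role, so the same holds for $A^T$, $A'$ and $A'^T$. With $t=s/(1-s)$, we can thus write $A=I+tQ$ and $A'=I+tQ'$ for doubly substochastic $Q,Q'$.

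Combining \eqref{eq:first} and \eqref{eq:second},
\[
\E[(R-G)\circ(R-G)]\le AwA'-w+4sw=t\,Qw+t\,wQ'+t^2\,QwQ'+4s\,w .
\]
The matrices $Qw$, $wQ'$, $QwQ'$ and $w$ all lie in the convex set $\cW(s)$. Their coefficients sum to at most $10s$, because $t\le\min(1,2s)$.
\end{proof}

For the last proposition we need two standard results. The first is Hall's central limit theorem \cite[Theorem 1]{Hall}. Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $H$ be a symmetric kernel with $\E[H(\xi_1,\xi_2)\mid\xi_1]=0$. The kernel may depend on $n$, and so may the law of $\xi_a$, as one sees by writing $\xi_a$ as a function of a uniform variable. Put $H^{(2)}(z,z')=\E[H(\xi_1,z)H(\xi_1,z')]$. If
\[
\frac{\E H^{(2)}(\xi_1,\xi_2)^2+n^{-1}\E H(\xi_1,\xi_2)^4}{(\E H(\xi_1,\xi_2)^2)^2}\to0,
\]
then $\sum_{a<a'\le n}H(\xi_a,\xi_{a'})$, divided by its standard deviation, converges in law to $\N(0,1)$. The second is hypercontractivity \cite[Chapter 5]{Jan97}: a polynomial $H$ of degree at most four in jointly Gaussian variables satisfies $\E H^4\le3^8(\E H^2)^2$.

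\begin{proposition}\label{prop:stat}
For every $R$ with $\|R\|_{\op}\le1$, we have $\operatorname{Var}_RT_h\le8h_{\max}M_h+16\|h\|_F^2$. Moreover, \eqref{eq:tail} and \eqref{eq:clt} hold.
\end{proposition}

\begin{proof}
Let $\xi_a=x_ay_a^T-R$. By Wick's formula, its covariance operator $\Gamma$ has entries
\[
\Gamma_{ij,kl}=1\{i=k,\,j=l\}+R_{il}R_{kj}.
\]
That is, $\Gamma$ maps a matrix $A$ to $A+RA^TR$, and so $\|\Gamma\|_{\op}\le2$. Let $D$ be the operator $A\mapsto h\circ A$, and let $\Omega=D^{1/2}\Gamma D^{1/2}$. Then $0\preceq\Omega\preceq2D$, which gives $\|\Omega\|_{\op}\le2h_{\max}$ and $\|\Omega\|_F\le2\|h\|_F$.

With $H(\xi,\xi')=\ip\xi{D\xi'}$, we have the orthogonal decomposition
\[
T_h-M_h=2\sum_a\ip{DR}{\xi_a}+\frac2{n-1}\sum_{a<a'}H(\xi_a,\xi_{a'}).
\]
The first term has variance at most $8n\|DR\|_F^2\le8h_{\max}M_h$. The second has variance $\frac{2n}{n-1}\|\Omega\|_F^2\le16\|h\|_F^2$. This proves the variance bound, and Chebyshev's inequality gives \eqref{eq:tail}.

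Now assume the conditions of \eqref{eq:clt}. The first term tends to zero in probability, and so does the second if $\sigma=0$. Let $\sigma>0$ and $m=R\circ R$. Then
\[
\E H^2=\|\Omega\|_F^2=\|h\|_F^2+2\sum_{i,j}h_{ij}^2m_{ij}+\sum_{i,l}m_{il}\sum_{j,k}h_{ij}m_{kj}h_{kl}.
\]
Since $\|m\|_{\op}\le1$, the innermost sum is at most $\bar h_{il}$. Hence $0\le\|\Omega\|_F^2-\|h\|_F^2\le3|R|_{\bar h}^2$, and $\E H^2\to\sigma^2$. Furthermore $\E(H^{(2)})^2=\tr\Omega^4\le4h_{\max}^2\|\Omega\|_F^2\to0$, and $\E H^4$ is bounded by hypercontractivity. Hall's theorem gives \eqref{eq:clt}.
\end{proof}

\section{Tightness of the lower bound when the marginals are unknown}\label{sec:tight}

The test in Theorem \ref{thm:main} uses $\Sigma_X$ and $\Sigma_Y$. We show that it can be replaced by a test that uses neither when $p,q=O(n^2)$, and that this range cannot be enlarged.

\subsection{A Randomization Test}

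For signs $\varepsilon\in\{\pm1\}^n$, let
\[
U(\varepsilon)=\frac1{n-1}\sum_{a\ne a'}\varepsilon_a\varepsilon_{a'}\ip{X_a}{X_{a'}}\ip{Y_a}{Y_{a'}}.
\]
Thus $U(\mathbf 1)/n$ is the usual unbiased estimator of $\|\Sigma_{XY}\|_F^2$. Let $\hat t$ be the smallest number that is exceeded by $U(\varepsilon)$ for at most a fraction $\alpha$ of the sign vectors. The test $\eta^\circ$ rejects when $U(\mathbf 1)>\hat t$. Under every null, changing the signs of the $Y_a$ preserves the law of the sample, so $\eta^\circ$ has level at most $\alpha$. Let $\rho^\circ$ be the infimum of those $\rho$ for which it has power at least $\beta$ throughout $H_1(\rho)$.

\begin{theorem}\label{thm:adapt}
For all $n\ge2$ and all $\Sigma_X,\Sigma_Y$, we have $\rho^\circ\le C\|\Sigma_X\|_F\|\Sigma_Y\|_F/n$, where $C$ depends only on $\alpha$ and $\beta$. If $n\to\infty$ and $\lambda_1\mu_1=o(\|\Sigma_X\|_F\|\Sigma_Y\|_F)$, then $C$ can be replaced by $\delta+o(1)$.
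\end{theorem}

By Theorem \ref{thm:main}, \eqref{eq:scale} and \eqref{eq:small}, it follows that $\rho^\circ\asymp\rho^*$ for all marginals with $p,q=O(n^2)$. Under the asymptotic conditions of Theorem \ref{thm:adapt}, with $\max(p,q)\le n^2/\delta^2$, the constants match as well:
\[
\rho^\circ\sim\rho^*\sim\sqrt2\,(z_\alpha-z_\beta)\,\frac{\|\Sigma_X\|_F\|\Sigma_Y\|_F}n .
\]
For well-conditioned covariances, the power that we compute below is the one-sided analogue of the formula in \cite{HS}. Theorem \ref{thm:main} shows that no test has a better separation constant in this range.

\begin{proof}
Let $h=c/\|c\|_F$. Dividing $U$ and $\hat t$ by $\|c\|_F=\|\Sigma_X\|_F\|\Sigma_Y\|_F$ does not change the test, and we do so. Then $U(\mathbf 1)=T_h$ and $M_h=n\|\Sigma_{XY}\|_F^2/\|c\|_F$. Since $h$ has rank one, $\bar h=h$ and $|R|_h^2\le\|R\circ R\|_{\op}\le1$.

In the notation of Proposition \ref{prop:stat}, let $\Omega'$ be the second moment operator of $D^{1/2}(xy^T)$. It equals $\Omega$ plus a rank-one operator of norm $|R|_h^2$, so $\|\Omega'\|_F\le3$. For uniform $\varepsilon$, the variance $V$ of $U(\varepsilon)$ given the data therefore has
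\[
\E_RV=\frac{2n}{n-1}\|\Omega'\|_F^2\le36 .
\]
Chebyshev's inequality gives $\hat t\le\sqrt{V/\alpha}$. By Markov's inequality and \eqref{eq:tail}, for $M_h\ge2$,
\begin{equation}\label{eq:flip}
P_R(\eta^\circ=0)\le P_R(T_h\le M_h/2)+P_R(\hat t\ge M_h/2)\le\frac{64}{M_h}+\frac{144}{\alpha M_h^2}.
\end{equation}
This proves the first claim.

For the second, fix $\epsilon>0$ and take any sequence of alternatives with $M_h\ge\delta+\epsilon$. By \eqref{eq:flip} we may assume that $M_h$ is bounded. Then $|R|_{\bar h}^2=M_h/n\to0$, so $T_h-M_h\Rightarrow\N(0,2)$ by \eqref{eq:clt}. The proof of Proposition \ref{prop:stat} also shows that $\|\Omega'\|_F\to1$ and $\|\Omega'\|_{\op}\to0$.

To find the limit of $\hat t$ we use Hoeffding's argument \cite{Hoef}. Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors, and let $t_1^2+t_2^2=1$. Then $t_1U(\varepsilon)+t_2U(\varepsilon')$ is $2/(n-1)$ times a sum over pairs of the degenerate kernel
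\[
H=(t_1\varepsilon_1\varepsilon_2+t_2\varepsilon_1'\varepsilon_2')\,\ip{x_1y_1^T}{D(x_2y_2^T)}.
\]
Here $\E H^2=\|\Omega'\|_F^2\to1$ and $\E(H^{(2)})^2\le\tr\Omega'^4\to0$. Also $\E H^4$ is bounded, by hypercontractivity. By Hall's theorem and the Cram\'er--Wold device, $(U(\varepsilon),U(\varepsilon'))$ converges to a pair of independent $\N(0,2)$ variables.

The conditional distribution function of $U(\varepsilon)$ at a point $t$ therefore has mean tending to $\Phi(t/\sqrt2)$ and variance tending to zero. Hence $\hat t\to\sqrt2\,z_\alpha$ in probability. The limiting power is at least $\Phi((\delta+\epsilon)/\sqrt2-z_\alpha)>\beta$.
\end{proof}

\subsection{Linear Regression}

Let $q=1$ and $\Sigma_Y=1$, so that we are testing for any effect of a Gaussian design on a standardized response. Put $\omega^2=\sum_{i\le\min(p,n^2)}\lambda_i^2$. Then
\[
\omega/n\le\Psi(1/n)\le2\omega/n .
\]
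For the left inequality, take $w_i=\lambda_i/(n\omega)$ for $i\le n^2$ and $w_i=0$ otherwise. For the right, the first $n^2$ coordinates contribute at most $\omega/n$ by Cauchy--Schwarz. Any others contribute at most $\lambda_{n^2+1}\le\omega/n$, since $\sum w_i\le1$.

So only the $n^2$ largest eigenvalues of the design affect the rate. For example, if $\lambda_i=i^{-a}$ with a fixed $0<a<1/2$, then $\rho^*\asymp n^{-2a}$ for all $p\ge n^2$, although $\|\Sigma_X\|_F/n$ grows without bound in $p$. The next result shows that in such dimensions the optimal rate can require knowledge of the principal axes.

\begin{theorem}\label{thm:gap}
Let $q=1$, $\Sigma_Y=1$ and $\Lambda=(\beta-\alpha)\sqrt p/(2n)$. Consider the matrices $\Sigma_X$ with eigenvalues $1+\Lambda,1,\dots,1$. For each of them, $\rho^*\le C(1+\Lambda/n)$, where $C$ depends only on $\alpha$ and $\beta$. However, if $\rho<\Lambda$, no single test has level $\alpha$ and power $\beta$ on $H_1(\rho)$ for all of them.
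\end{theorem}

The ratio of $\Lambda$ to $1+\Lambda/n$ is of order $\min(\sqrt p/n,\,n)$, which diverges whenever $n\to\infty$ and $p/n^2\to\infty$. A test that is invariant under orthogonal transformations of $X$ performs equally for all these $\Sigma_X$. Hence every test based on $\|\hat\Sigma_{XY}\|_F^2$, on its unbiased version, or on distance correlation loses this factor, even if it is calibrated with the true marginals.

\begin{proof}
For $w\in\cW(1/n)$ we have $\ip cw=\Lambda w_1+\sum_iw_i\le\Lambda/n+1$. Theorem \ref{thm:main}(a) gives the first claim.

For the second, draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$. Let $X_a=Z_a+\sqrt\Lambda\,W_au$, where the $Z_a\in\R^p$ and $W_a\in\R$ are independent standard Gaussians. Given $u$, we have $\Sigma_X=I+\Lambda uu^T$. Under the null, let the $Y_a$ be standard normal and independent of everything else. Under the alternative, let $Y_a=W_a$, so that $\|\Sigma_{XY}\|_F^2=\Lambda$.

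Condition on $W=(W_1,\dots,W_n)$, and compare the law of $(X_1,\dots,X_n)$ with the standard Gaussian law. With $\tilde u$ an independent copy of $u$, their chi-square divergence satisfies
\[
1+\chi^2=\E\exp\{\Lambda\|W\|^2\ip u{\tilde u}\}\le\exp\{\Lambda^2\|W\|^4/(2p)\}.
\]
The Kullback--Leibler divergence is at most $\log(1+\chi^2)$. By Pinsker's inequality, the total variation distance is at most $\Lambda\|W\|^2/(2\sqrt p)$.

Averaging over $W$, we find that the null and alternative mixtures are each within $\Lambda n/(2\sqrt p)=(\beta-\alpha)/4$ of the standard Gaussian law on $\R^{n(p+1)}$. A test with level $\alpha$ for every $u$ thus has average power at most $\alpha+(\beta-\alpha)/2<\beta$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For Gaussian data with given marginal covariances, one convex program determines the minimax separation for linear independence testing. It does so up to constants for all $n,p,q$, and exactly in the limit when $\gamma_n\to0$. We have not determined (a) the rate for general spectra when the marginals are unknown and $\max(p,q)\gg n^2$, which differs from $\Psi(1/n)$ by Theorem \ref{thm:gap}, (b) the exact constant when a few eigenvalues dominate, or (c) the analogue of $\Psi$ for prescribed non-Gaussian marginals.

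\end{document}
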